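# Last-Iterate Stationarity over Stiefel Manifold: Dimension Thresholds for Riemannian Subgradient Methods with Polynomial Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the deterministic Riemannian subgradient and incremental subgradient methods for minimizing weakly convex functions over a Stiefel manifold of dimension $d$. For stepsizes of order $k^{-1/2}$, Li, Chen, Deng, Qu, Zhu and So proved that the *best* iterate becomes nearly stationary. We determine when the same is true of the *last* iterate. For stepsizes $\gamma_0(k+1)^{-a}$ with $0<a\le1$, all cluster points of all runs on all such problems are stationary if and only if $a>1/2$, or $a=1/2$ and $d\le3$, or $d\le2$. In every other case we construct a convex Lipschitz objective and an initial point for which the objective values do not converge and an entire arc of cluster points is nonstationary. The objective is affine near each iterate, so no choice of subgradient is involved. The positive result in the critical case $a=1/2$, $d=3$ requires neither square-summable stepsizes nor a Sard condition.

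**Key words:** Manifold optimization, weak convexity, subgradient method, last iterate, Sard's theorem, counterexample.

## 1 Introduction

Let $\mathcal M=\mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\}$ with $n\ge2$, and let $d=nr-r(r+1)/2$ be its dimension. This paper concerns the problem

$$\underset{X\in\mathcal M}{\text{minimize}}\quad f(X)=\frac1m\sum_{i=1}^m f_i(X),\tag{1}$$

where each $f_i$ is $\tau$-weakly convex on $\mathbb R^{n\times r}$ (that is, $f_i+\frac\tau2\|\cdot\|^2$ is convex) and $L$-Lipschitz on a neighborhood of $\mathcal M$.

### 1.1 Motivations

Li et al. [16] analyzed Riemannian subgradient methods for (1) through a surrogate stationary measure $\Theta$, recalled in Section 2. For the stepsize $\gamma_k=1/(m\sqrt{k+1})$, their Theorem 2(b) gives

$$\min_{0\le k\le T}\Theta^2(X_k)=O\big(\ln T/\sqrt T\big).\tag{2}$$

Evaluating $\Theta$ requires solving a proximal subproblem, so the iterate attaining this minimum is hard to identify. The natural output is the last iterate. We therefore ask whether (2) can be complemented by the statement $\Theta(X_k)\to0$, at any rate however slow.

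The convex theory suggests that it can. For a Lipschitz convex function on Euclidean space with a nonempty bounded solution set, the values converge to the minimum under any vanishing nonsummable stepsizes [22]. Over Stiefel manifold, the answer turns out to depend on the dimension.

### 1.2 Main contributions

We settle the question for all stepsizes $\gamma_k=\gamma_0(k+1)^{-a}$ with $\gamma_0>0$ and $0<a\le1$, and for every number $m\ge1$ of components. The table records whether $\Theta(X_k)\to0$ holds for every instance of (1) and every initial point.

| | $d\le2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| $1/2<a\le1$ | yes | yes | yes |
| $a=1/2$ | yes | **yes** | **no** |
| $0<a<1/2$ | yes | **no** | **no** |

The four bold entries are our contribution. The other entries are to be expected from known Euclidean results, and they follow from our proof as well.

For the stepsize of [16], the last iterate is thus asymptotically stationary on the three-dimensional manifolds $\mathrm{St}(4,1)$, $\mathrm{St}(3,2)$ and $\mathrm{St}(3,3)$ (Theorem 1). On every Stiefel manifold of larger dimension this can fail, even for a convex objective (Theorem 2). The counterexample also attains the bound $\sum_{k\le T}\gamma_k\Theta^2(X_k)=O(\ln T)$ that underlies (2).

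### 1.3 Connections with prior arts

**Square-summable stepsizes.** The use of the Moreau envelope as a Lyapunov function is due to Davis and Drusvyatskiy [9]. When $\sum\gamma_k^2<\infty$, it yields last-iterate stationarity. See [17, 18] for Euclidean space and [6] for a related method over Stiefel manifold. These arguments do not cover $a\le1/2$.

**Sard conditions.** For arbitrary vanishing nonsummable stepsizes, the cluster points of a bounded subgradient sequence are stationary if the objective is path-differentiable and constant on each component of its critical set [4]; see also [3, 10]. Sard's theorem holds in the plane for $C^{1,1}$ functions [2] and for wider classes [5]. From dimension three on, it fails for $C^{1,1}$ functions by Whitney's construction [25]. This approach therefore does not cover all weakly convex functions when $d=3$.

**Pathological subgradient dynamics.** Daniilidis and Drusvyatskiy [8] showed that the subgradient method can fail for general Lipschitz functions. The closest work to ours is that of Ríos-Zertuche [19, Section 3], who constructed a planar path-differentiable function with noncritical cluster points. Our example shares the overall plan of that one: the iterates zigzag up approximations of a Whitney curve and return along a fast descent arc. The function in [19] has an interval of critical values, which is impossible for a weakly convex function in the plane. Weak convexity also limits the ascent of the Moreau envelope to $O(\gamma_k^2)$ per step. Our task is to climb at this rate while preserving weak convexity, and to find the exact dimension in which this can be done.

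**Complexity lower bounds.** Li and Pan [15] showed that $\varepsilon^{-4}$ queries are necessary for deterministic first-order weakly convex optimization in Euclidean space. That result concerns the time needed to find one nearly stationary point. Ours concerns whether the method eventually stays near stationarity, for a fixed function in a fixed dimension.

### 1.4 Notations

We write $\|\cdot\|$ for the Frobenius norm. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the length of a segment, or the Lebesgue measure of a subset of $\mathbb R$. The coordinates of $x\in\mathbb R^d$ are $x^{(1)},\dots,x^{(d)}$, and $e_1,\dots,e_d$ is the standard basis. Positive constants $c,C$ may change from line to line and never depend on a running index. We write $A\asymp B$ for $cB\le A\le CB$.

## 2 Preliminaries and Algorithms

**Riemannian subgradients.** For $h\in\{f,f_1,\dots,f_m\}$, the set $\partial_Rh(X)$ is the orthogonal projection of $\partial h(X)$ onto $T_X\mathcal M$. Its elements have norm at most $L$. A point $X$ is *stationary* if $0\in\partial_Rf(X)$. With $\rho=L+\tau$, the Riemannian subgradient inequality [16, Theorem 1] states that

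$$h(Y)\ge h(X)+\langle g,Y-X\rangle-\tfrac\rho2\|Y-X\|^2\qquad\text{for }X,Y\in\mathcal M,\ g\in\partial_Rh(X).\tag{3}$$

**The methods.** Let $\mathrm{Retr}_X(\xi)=(X+\xi)(I_r+\xi^\top\xi)^{-1/2}$. We use only that this map is smooth and equals $X+\xi+O(\|\xi\|^2)$. The Riemannian incremental subgradient method sets $X_{k,0}=X_k$, computes

$$X_{k,i}=\mathrm{Retr}_{X_{k,i-1}}(-\gamma_kg_{k,i}),\qquad g_{k,i}\in\partial_Rf_i(X_{k,i-1}),\qquad i=1,\dots,m,\tag{4}$$

and sets $X_{k+1}=X_{k,m}$. The case $m=1$ is the Riemannian subgradient method. Throughout, $\gamma_k=\gamma_0(k+1)^{-a}$ with $\gamma_0>0$ and $0<a\le1$.

**Surrogate stationary measure.** As in [16], fix $0<\lambda<1/(2\rho)$ and put

$$f_\lambda(X)=\min_{Y\in\mathcal M}\Big\{f(Y)+\tfrac1{2\lambda}\|Y-X\|^2\Big\},\qquad \Theta(X)=\lambda^{-1}\|\hat X-X\|,$$

where $\hat X$ is a minimizer. Then $0\le f(X)-f_\lambda(X)\le L\lambda\Theta(X)$. Using $\hat X$ as a test point at $Y\in\mathcal M$ gives

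$$f_\lambda(Y)\le f_\lambda(X)+\tfrac1\lambda\langle X-\hat X,Y-X\rangle+\tfrac1{2\lambda}\|Y-X\|^2.\tag{5}$$

**Lemma 1.** *Let $Z_k\to Z$ in $\mathcal M$. If $Z$ is stationary, then $\Theta(Z_k)\to0$. Otherwise $\liminf_k\Theta(Z_k)>0$.*

*Proof of Lemma 1.* By continuity, every cluster point $\hat Z$ of $(\hat Z_k)$ minimizes $f+\frac1{2\lambda}\|\cdot-Z\|^2$ over $\mathcal M$. If $Z$ is stationary, then (3) with $g=0$ forces $\hat Z=Z$. Conversely, if $\hat Z=Z$, the first order optimality condition gives $0\in\partial_Rf(Z)$. ∎

## 3 A Planar Sard Estimate

Our convergence proof needs an auxiliary quantitative form of Sard's theorem in the plane, in the spirit of [26]. We do not optimize its exponent, since any exponent above one would serve. The proof is an entropy increment argument of a kind standard in fractal geometry; cf. [13].

**Lemma 2.** *Let $0<\delta\le1/2$. Consider countably many points $x_k\in[0,1)^2$ and intervals $J_k\subset\mathbb R$ such that*

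$$|t-t'|\le(|x_k-x_l|+\delta)^2\qquad\text{for all }k,l\text{ and all }t\in J_k,\ t'\in J_l.$$

*Then $|\bigcup_kJ_k|\le C(\ln(1/\delta))^{-3/2}$, where $C$ is an absolute constant.*

*Proof of Lemma 2.* Let $\mu$ put mass $|J_k\setminus\bigcup_{l<k}J_l|$ at $x_k$. Its total mass is $V=|\bigcup J_k|<4$, and we may assume $V>0$. Call the elements of $J_k$ the *values* at $x_k$. The mass of a set is at most the diameter of the set of values at its points. Hence a half-open square $Q$ of side $\ell\ge\delta$ has density $\varrho(Q):=\mu(Q)/\ell^2\le(\sqrt2+1)^2<6$.

Suppose $\mu(Q)>0$, and divide $Q$ into $N\times N$ cells $Q'$ of side $\ell/N\ge\delta$. Let

$$\Delta(Q)=\sum_{Q'}\frac{\mu(Q')}{\mu(Q)}\ln\frac{\varrho(Q')}{\varrho(Q)}\ge0$$

be the relative entropy of the cell masses with respect to the uniform distribution. We claim that

$$\varrho(Q)\le384\big(\Delta(Q)^2+1/N\big).\tag{6}$$

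This is trivial if $\Delta(Q)\ge1/8$, so assume otherwise. Call a cell *empty* if its mass is zero and *occupied* if not. Let $A$ be the fraction of empty cells. Then $A\le-\ln(1-A)\le\Delta(Q)<1/8$.

Consider a row or column with $e\le4AN$ empty cells. Values in two of its cells with $j$ cells between them differ by at most $(j+4)^2\ell^2/N^2$. Summing over successive occupied cells shows that the values in its occupied cells have diameter at most

$$(2e^2+32N)\ell^2/N^2\le32(A^2+1/N)\ell^2.$$

At least $3N/4$ rows have $e\le4AN$, and some column has $e\le AN$. Thus at least $N/2$ of these rows meet that column in an occupied cell. Comparing values through the column, we see that the union of these rows has mass at most $96(A^2+1/N)\ell^2$. By Pinsker's inequality, its mass is at least $(1/2-\sqrt{\Delta(Q)/2})\mu(Q)\ge\mu(Q)/4$. This proves (6).

Now take $N=\lceil1536/V\rceil$ and subdivide the unit square $h=\lfloor\ln(1/\delta)/\ln N\rfloor$ times. In each generation, the squares with $\varrho(Q)\ge V/2$ carry at least half of the mass. When they are subdivided, (6) gives $\Delta(Q)\ge\sqrt{V/1536}$.

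The quantity $\sum_Q\frac{\mu(Q)}V\ln\varrho(Q)$ starts at $\ln V$ and never exceeds $\ln6$. Each subdivision increases it by $\sum_Q\frac{\mu(Q)}V\Delta(Q)\ge c\sqrt V$. Hence $h\le CV^{-1/2}\ln(6/V)$, and

$$\ln(1/\delta)\le(h+1)\ln N\le CV^{-1/2}\ln^2(C/V)\le CV^{-2/3}.\qquad∎$$

## 4 Global Convergence of the Last Iterate

Write $u_k=f_\lambda(X_k)$ and $\Theta_k=\Theta(X_k)$. We bound the measure of the set of levels that $u_k$ can cross upward. Steps with small subgradients climb very little. When $d=3$, steps that climb with large subgradients lie near surfaces, and there Lemma 2 applies.

### 4.1 A refined recursion

Choose $g'_{k,i}\in\partial_Rf_i(X_k)$. Let $\mathcal G_k$ be the set of averages $\frac1m\sum_i\tilde g_i$ with $\tilde g_i\in\{g_{k,i},g'_{k,i}\}$. Let $G_k$ be an element of $\mathcal G_k$ of largest norm, and put $s_k=\|G_k\|\le L$. The following refinement of [16, Proposition 1] keeps track of $s_k$.

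**Proposition 1.** *For all $k\ge0$, $g\in\mathcal G_k$ and $Y\in\mathcal M$,*

$$f(Y)\ge f(X_k)+\langle g,Y-X_k\rangle-\rho\|Y-X_k\|^2-C\gamma_k(s_k+\gamma_k),\tag{7}$$

$$u_{k+1}\le u_k-c\gamma_k\big(f(X_k)-u_k+\Theta_k^2\big)+C\gamma_k^2(s_k+\gamma_k).\tag{8}$$

*Proof of Proposition 1.* Let $Z=X_{k,i-1}$, so that $\|Z-X_k\|\le C\gamma_k$. Apply (3) from $X_k$ to $Z$ and from $Z$ to $Y$. Adding the two inequalities gives

$$f_i(Y)\ge f_i(X_k)+\langle g_{k,i},Y-X_k\rangle+\langle g'_{k,i}-g_{k,i},Z-X_k\rangle-\rho\|Y-X_k\|^2-C\gamma_k^2.$$

Comparing two averages that differ in one term shows that $\|g'_{k,i}-g_{k,i}\|\le2ms_k$. So (7) holds with $(f,g)$ replaced by $(f_i,g_{k,i})$. By (3), it also holds for $(f_i,g'_{k,i})$. Averaging proves (7).

Let $\bar g=\frac1m\sum_ig_{k,i}\in\mathcal G_k$. Since $X_{k+1}-X_k=-m\gamma_k\bar g+O(\gamma_k^2)$, inequality (5) yields

$$u_{k+1}\le u_k+\tfrac{m\gamma_k}\lambda\langle\bar g,\hat X_k-X_k\rangle+C\gamma_k^2\Theta_k+C\gamma_k^2(s_k+\gamma_k).$$

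Taking $Y=\hat X_k$ in (7) gives

$$\langle\bar g,\hat X_k-X_k\rangle\le-(f(X_k)-u_k)-\big(\tfrac1{2\lambda}-\rho\big)\lambda^2\Theta_k^2+C\gamma_k(s_k+\gamma_k).$$

By Young's inequality, $C\gamma_k^2\Theta_k$ is at most a small multiple of $\gamma_k\Theta_k^2$ plus $O(\gamma_k^3)$. This proves (8). ∎

### 4.2 Ascent steps

Call $k$ an *ascent step* if $u_{k+1}>u_k$. Put $J_k=[u_k,u_{k+1}]$ for such $k$, and $J_k=\emptyset$ otherwise. At an ascent step, (8) gives

$$|J_k|\le C\gamma_k^2(s_k+\gamma_k),\qquad f(X_k)-u_k\le C\gamma_k,\qquad\Theta_k^2\le C\gamma_k.\tag{9}$$

Let $k,l\ge K$ be ascent steps and put $\delta=\sqrt{\gamma_K}$. Combining (9) with (5), used in both directions, gives

$$|t-t'|\le C(\|X_l-X_k\|+\delta)^2\qquad\text{for }t\in J_k,\ t'\in J_l.\tag{10}$$

By (9), the same bound holds for $f(X_l)-f(X_k)$. Hence (7) gives

$$\langle G_k,X_l-X_k\rangle\le C(\|X_l-X_k\|+\delta)^2.\tag{11}$$

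Inequality (11) is an approximate exterior ball condition. As in the theory of singular sets of convex functions [1], it confines the points to neighborhoods of Lipschitz hypersurfaces.

**Proposition 2.** *Let $d=3$. There is $\eta\in(0,1/2)$ such that, whenever $0<s\le L$ and $\delta=\sqrt{\gamma_K}\le\eta s$,*

$$\Big|\bigcup\{J_k:k\ge K,\ s<s_k\le2s\}\Big|\le Cs^{-1}\big(\ln(s/\delta)\big)^{-3/2}.$$

*Proof of Proposition 2.* Cover $\mathcal M$ by $O((\eta s)^{-3})$ balls of radius $\eta s$ centered on $\mathcal M$. Consider the ascent steps in question for which $X_k$ lies in one such ball, with center $Z$.

The vector $G_k$ is within $C\gamma_k$ of $T_{X_k}\mathcal M$. So the unit vector $G_k/s_k$ is within $C\delta^2/s+C\eta s\le C\eta$ of $T_Z\mathcal M$. For small $\eta$, we can therefore split these steps into boundedly many groups, such that within each group $\|G_k/s_k-\nu\|\le1/10$ for a fixed unit vector $\nu\in T_Z\mathcal M$.

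Let $k,l$ be in one group and put $W=X_l-X_k$. Using (11) in both orders gives, for small $\eta$,

$$|\langle\nu,W\rangle|\le\frac{\|W\|}{10}+\frac Cs(\|W\|+\delta)^2\le\frac{2\|W\|+\delta}{10}.$$

The component of $W$ normal to $T_Z\mathcal M$ has norm at most $C\eta s\|W\|\le\|W\|/10$. Let $\Pi$ be the orthogonal projection onto the plane $T_Z\mathcal M\cap\nu^\perp$. It follows that $\|W\|+\delta\le2(\|\Pi W\|+\delta)$.

By (10), Lemma 2 applies with parameter $\delta/s$ to a translate of the points $\Pi(X_k-Z)/s$ and to the intervals $J_k/(Cs^2)$. Each group thus contributes at most $Cs^2(\ln(s/\delta))^{-3/2}$. With $\eta$ now fixed, there are $O(s^{-3})$ groups. ∎

### 4.3 Convergence result

**Theorem 1.** *Let $(X_k)$ be generated by (4) for problem (1) from any initial point, and put $R_K=\sup_{l\ge K}(u_l-u_K)$.*

*(a) If $a>1/2$, then $R_K=O(K^{1-2a})$.*

*(b) If $d\le2$, then $R_K=O((\ln K)^{-3/2})$.*

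*(c) If $d=3$ and $a=1/2$, then $R_K=O((\ln K)^{-1/4})$.*

*In each of these cases $f(X_k)$ converges, $\Theta(X_k)\to0$, and every cluster point is stationary.*

*Proof of Theorem 1.* Every level between $u_K$ and a larger later value is crossed by an ascent step, so $R_K\le|\bigcup_{k\ge K}J_k|$. Part (a) follows from (9). For (b), split $\mathcal M$ into finitely many pieces that are bi-Lipschitz equivalent to subsets of $[0,1)^2$, and apply (10) and Lemma 2.

For (c), sort the steps with $s_k>0$ into classes $s<s_k\le2s$, where $s\in\{L/2,L/4,\dots\}$. Put

$$K_s=\max\{K,\lceil\exp(s^{-4/5})\rceil\},\qquad s_*=(\ln K)^{-5/4}.$$

Since $s\ge(\ln K_s)^{-5/4}$, we have $s/\sqrt{\gamma_{K_s}}\ge K_s^{1/5}\ge1/\eta$ for all $s$ once $K$ is large. By Proposition 2, the steps $k\ge K_s$ of class $s$ contribute at most $Cs^{-1}(\ln K_s)^{-3/2}$. This equals $Cs^{-1}(\ln K)^{-3/2}$ for $s\ge s_*$, and it is at most $Cs^{1/5}$ for $s<s_*$.

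For all other steps we use (9). The terms $\gamma_k^3$ sum to $O(K^{-1/2})$. The range $K\le k<K_s$ is nonempty only if $s<s_*$. In that range, the terms $\gamma_k^2s_k$ of class $s$ sum to at most $Cs\ln K_s\le Cs^{1/5}$. Altogether,

$$R_K\le C(\ln K)^{-3/2}\sum_{s\ge s_*}s^{-1}+C\sum_{s<s_*}s^{1/5}+CK^{-1/2}=O\big((\ln K)^{-1/4}\big).$$

In all three cases $R_K\to0$, so the bounded sequence $(u_k)$ converges. Suppose that a cluster point $Z$ is nonstationary. By Lemma 1, $\Theta$ is bounded below by a positive constant on some ball of radius $2\varepsilon$ about $Z$. By (8), each sufficiently late step from this ball decreases $u_k$ by at least $c\gamma_k$, while moving by at most $C\gamma_k$.

As $\sum\gamma_k=\infty$, each late visit to the ball of radius $\varepsilon$ is followed by an exit from the larger ball. During this passage $u_k$ drops by at least $c\varepsilon$, which contradicts the convergence of $(u_k)$. Thus all cluster points are stationary. Lemma 1 and compactness give $\Theta_k\to0$, and then $f(X_k)-u_k\to0$. ∎

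## 5 Nonconvergence for Convex Functions

In this section $a\le1/2$ and $\beta=a/(1-a)\in(0,1]$. We assume that

$$\beta=1\text{ and }d\ge4,\qquad\text{or}\qquad\beta<1\text{ and }d\ge3.\tag{12}$$

We first build a polygonal track along which a smooth function repeatedly rises slowly and falls quickly. We then place the iterates along the track. Finally, we interpolate them by a convex function.

### 5.1 The track

We use a variant of Whitney's construction [25]. Let $\omega\in\{2,3\}$ and $q\in(1/4,1/2)$, and define $D$ by $2^\omega q^D=1$. Starting from $[0,1]$, repeatedly replace each interval by its two end subintervals of relative length $q$. At level $N\ge1$ there are $2^N$ intervals of length $q^N$, separated by gaps of length at least $(1-2q)q^{N-1}$. Their $\omega$-fold products are the *level-$N$ cubes*.

Number these cubes from $0$ to $2^{\omega N}-1$ in Hilbert's order [20, Chapter 2]. This order has three properties:

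- Consecutive cubes are neighbors along a coordinate axis.
- The order at level $N+1$ refines the order at level $N$.
- The first cube contains $0$ and the last contains $e_1$.

Let $P_N$ be the polygon through the centers of the cubes in this order. We prolong it by two rays parallel to $e_1$, which count as edges, so that it runs from $x^{(1)}=-\infty$ to $x^{(1)}=+\infty$. Let $h_N:P_N\to[0,1]$ equal $j/(2^{\omega N}-1)$ at the $j$th center, be affine between centers, and be constant on the rays.

**Lemma 3.** *The following hold with constants depending only on $\omega$ and $q$.*

*(a) The length of $P_N\cap[0,1]^\omega$ is $\asymp(2^\omega q)^N$. Edges have length at least $q^N$, consecutive edges meet at an angle of at least $\pi/2$, and nonconsecutive edges are at least $q^N$ apart.*

*(b) If $\omega=3$ and $N<N'$, then $\operatorname{dist}(P_N,P_{N'})\ge cq^N$.*

*(c) If $N\le N'$, $x\in P_N$ and $x'\in P_{N'}$, then $|h_N(x)-h_{N'}(x')|\le C(|x-x'|+q^N)^D$.*

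*Proof of Lemma 3.* (a) The polygon is a simple path in a rectangular grid of spacing at least $q^N$. This gives everything except the upper bound on the length. For that bound, note that for each $\ell<N$ there are $O(2^{\omega\ell})$ edges joining different children of a level-$\ell$ cube, each of length at most $q^\ell$.

(b) At least two coordinates of any point of $P_N$ are midpoints of level-$N$ intervals, and likewise for $P_{N'}$. Since there are only three coordinates, some coordinate has this property for both points. A level-$N$ midpoint is at distance at least $(1-2q)q^N/2$ from all intervals of higher level.

(c) Projecting onto $[0,1]^\omega$ preserves heights and does not increase distances, so assume that $x,x'$ lie in this cube. Let $\ell\le N$ be the largest positive integer with $|x-x'|<(1-2q)q^{\ell-1}$. If there is none, the claim is trivial.

Let $\mathcal B_j$ be the box spanned by the level-$\ell$ cubes numbered $j$ and $j+1$. By the refinement property, $x\in\mathcal B_j$ for some $j$ with $|h_N(x)-j2^{-\omega\ell}|\le C2^{-\omega\ell}$. The same holds for $x'$ with some $j'$. If $|j-j'|\ge2$, the two boxes share no cube, so a gap separates them along some axis. This contradicts the choice of $\ell$. Hence the heights differ by at most $C2^{-\omega\ell}=Cq^{\ell D}$. Finally, $q^\ell\le C(|x-x'|+q^N)$ by the maximality of $\ell$. ∎

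Put

$$\delta_i=i^{-1/2},\qquad\sigma_i=i^{-(1-\beta)/2},\qquad b(\theta)=\max\{0,1-|\theta-1|\}.$$

**Proposition 3.** *Assume (12). There exist $\Lambda>1$, points $w_1,w_2,\ldots\in\mathbb R^d$ of norm at most $6$, and a function $\phi:\mathbb R^d\to\mathbb R$ with Lipschitz gradient and $\nabla\phi(w_i)=0$ for all $i$, such that the following hold. Each segment $E_i=[w_i,w_{i+1}]$ is designated either short or long, and we call $\bigcup_iE_i$ the track.*

*(T1) If $E_i$ is short, then $|E_i|\asymp\delta_i$ and $\phi(w_{i+1})\ge\phi(w_i)$.*

*(T2) There are infinitely many long segments. The $j$th has even index $\asymp\Lambda^j$, and their initial points tend to $2e_1$. If $E_i$ is long, then $w_{i+1}=w_i+2e_1$, and for $0\le\theta\le2$,*

$$\nabla\phi(w_i+\theta e_1)=-b(\theta)e_1,\qquad\operatorname{dist}(w_i+\theta e_1,E_l)\ge c\,b(\theta)\,i^{-\beta}\quad(l\ne i).$$

*(T3) If $l\ge i+2$, then $\operatorname{dist}(E_i,E_l)\ge c\delta_i$.*

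*(T4) For each $i$ there is a unit vector $\nu_i$ such that the part of the track within distance $c\sigma_i$ of $w_i$ lies in the hyperplane $w_i+\nu_i^\perp$.*

*Proof of Proposition 3.* We work in $\mathbb R^3\times\{0\}\subset\mathbb R^d$. If $\beta=1$, let $q=8^{-1/2}$ and $M=0$. If $\beta<1$, let $q=2/5$ and let $M$ be a large integer. Put $\Lambda=8\cdot4^M$ and $\varepsilon_j=\Lambda^{-j/2}$. In both cases $q\ge\Lambda^{-\beta}$, and $D\ge2$ for $\omega=3$. In the second case we also have $q\ge\Lambda^{-(1-\beta)/2}$.

*Step 1: laps.* Let $o_j=q^j/2$. Lap $j\ge1$ first follows the three-dimensional polygon $P_j$ from $(-1,o_j,o_j)$ to $(5,o_j,o_j)$. We call this part its *front*. It then passes through $(5,-2,o_j)$ and $(-1,-2,o_{j+1})$ to the start of lap $j+1$. Add vertices at $(2,o_j,o_j)$ and $(4,o_j,o_j)$. The edge between them is the $j$th long segment.

Consecutive edges meet at angles of at least $\pi/2$. Nonconsecutive edges, the earlier of which is in lap $j$, are at least $c_1q^j$ apart for some $c_1\in(0,1]$. For the fronts, this is Lemma 3(a),(b). The return edges are separated by their third coordinates, which on the three return edges of lap $j$ are

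$$o_j,\qquad o_j\big(q+(1-q)(x^{(1)}+1)/6\big),\qquad o_{j+1}.$$

If $\beta=1$, put $H=h_j$ on the part of front $j$ where $x^{(1)}\le2$, and skip Step 2.

*Step 2: planar inserts when $\beta<1$.* Put $q'=\frac12(8q^2)^{-1/(2M)}\in(1/4,1/2)$, so that $q^j(q')^{Mj}=\varepsilon_j$. Let $P'_N$, $h'_N$ and $D'<2$ be the objects defined above for $\omega=2$ and ratio $q'$. Put $c_0=c_1/100$.

From each edge of $P_j$ that joins two centers, remove the central subsegment of length $c_0q^j$. Insert in its place a similar copy of $P'_{Mj}\cap[0,1]^2$ with the same endpoints. The modified edge is planar and is part of a similar copy of $P'_{Mj}$. On the modified edge from center $\iota$ to center $\iota+1$, put $H=(\iota+h'_{Mj})/(8^j-1)$. On the rest of front $j$ where $x^{(1)}\le2$, put $H=h_j$.

Each insert lies within $2c_0q^j$ of the midpoint of its edge. By the separation and angle bounds in Step 1, this has the following consequence.

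> $(*)$ A ball of radius $c_0q^j$ centered on lap $j$ meets the track either within one (possibly modified) edge, or within the straight ends of two consecutive edges.

*Step 3: heights.* Let $x,x'$ lie on fronts $j\le j'$ and have first coordinates at most $2$. We claim that

$$|H(x)-H(x')|\le C(|x-x'|+\varepsilon_j)^2.\tag{13}$$

For $\beta=1$ this is Lemma 3(c). Let $\beta<1$, and suppose first that $|x-x'|\ge c_0q^j$. Move each point by at most $2c_0q^j$ to its unmodified edge. This changes heights by $O(8^{-j})=O(q^{jD})$, so Lemma 3(c) gives the bound $C|x-x'|^D\le C|x-x'|^2$.

If $|x-x'|<c_0q^j$, then by $(*)$ either $H(x)=H(x')$ or both points lie on one modified edge. In the latter case, the planar version of Lemma 3(c) gives

$$|H(x)-H(x')|\le C\,8^{-j}4^{-Mj}\big(1+|x-x'|/\varepsilon_j\big)^{D'}\le C(|x-x'|+\varepsilon_j)^2.$$

This proves (13). At arc length $\theta$ along a long segment, put $H=1-\int_0^\theta b$ and $H'=-b(\theta)e_1$. Put $H=0$ wherever it is still undefined, and $H'=0$ off the long segments. Since $\int_0^2b=1$, the function $H$ is continuous along the track. It decreases only on the long segments.

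*Step 4: subdivision and extension.* In lap $j$, cut every straight piece other than the long segment into short segments of length $\asymp\varepsilon_j$. Make one extra cut if necessary, so that the long segment has even index. This defines the points $w_i$.

By Lemma 3(a), lap $j$ has length $\asymp\Lambda^j\varepsilon_j$. Its segments therefore have indices $i\asymp\Lambda^j$, and $\delta_i\asymp\varepsilon_j$. Property (T3) follows from the separation and angle bounds in Step 1 and Lemma 3(a). The distance bound in (T2) holds because the two edges adjacent to a long segment are collinear with it, while all other edges are at distance at least $cq^j\ge c\Lambda^{-\beta j}$. For (T4), take $\nu_i=e_4$ if $\beta=1$, and use $(*)$ if $\beta<1$.

Let $\mathcal W$ consist of all the $w_i$ and all the long segments. We use the Whitney–Glaeser extension theorem [11, 24]: if

$$|H(y)-H(x)-\langle H'(x),y-x\rangle|\le C|y-x|^2,\qquad|H'(y)-H'(x)|\le C|y-x|$$

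for all $x,y\in\mathcal W$, then some $\phi$ with Lipschitz gradient satisfies $\phi=H$ and $\nabla\phi=H'$ on $\mathcal W$.

Since the data are bounded, it suffices to check pairs at distance less than $1$. Such a pair is of one of three kinds.

- Both points lie on fronts and have $x^{(1)}\le2$. Then $H'=0$ and (13) applies. If the points are distinct, they are at least $c\varepsilon_j$ apart.
- Both lie on fronts and have $x^{(1)}\ge1$. Then $(H,H')$ are the value and gradient of the $C^{1,1}$ function $1-\int_0^{x^{(1)}-2}b$.
- At both points $H=0$ and $H'=0$.

Thus $\phi$ exists, and the remaining parts of (T1) and (T2) follow. ∎

### 5.2 The iterates

**Coordinates.** Take semigeodesic coordinates $\Phi_0$ around a point of $\mathcal M$, so that the metric matrix satisfies $G(0)=I$ and $G(x)e_1=e_1$. For small $\epsilon>0$ and $|x|\le10$, put $\Phi(x)=\Phi_0(\epsilon x)$. The local inverse of the retraction is smooth near the diagonal, so Hadamard's lemma gives

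$$D\Phi(x)^*\,\mathrm{Retr}_{\Phi(x)}^{-1}(\Phi(x'))=\epsilon^2B(x,x')(x'-x).\tag{14}$$

Here $B(x,x')=B_0(\epsilon x,\epsilon x')$ for a fixed smooth matrix function $B_0$ with $B_0(x,x)=G(x)$. Consequently $\|B-I\|\le C\epsilon$, $B$ is $C\epsilon$-Lipschitz, and $B(x,x)e_1=e_1$. To a sequence $(x_k)$ we associate the vectors

$$p_k=-B(x_k,x_{k+1})(x_{k+1}-x_k)/\gamma_k.\tag{15}$$

Up to the factor $\epsilon^2$, these are the coordinate gradients that make $(\Phi(x_k))$ a run of the method.

The iterates will move straight along even segments and oscillate across odd ones. Within each segment they descend, and they regain height whenever the oscillation is switched on or off. The oscillation is the period-two orbit of gradient descent on $z^2/\gamma$, familiar from work on the edge of stability [7].

We will choose an amplitude $\kappa\ge1$ and then $\epsilon\le1/\kappa$. In this subsection, constants do not depend on $\kappa$ or $\epsilon$ unless written $C_\kappa$. Estimates are asserted for all sufficiently large indices, where the threshold may depend on both parameters.

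**Motion along the track.** Let $\hat e_i$ be the unit direction of $E_i$. Define the speed $V_i(\theta)=|E_i|$ if $E_i$ is short, and $V_i(\theta)=\max\{\delta_i,b(\theta)\}$ if it is long. The solution of $\vartheta_i'=V_i(\vartheta_i)$ with $\vartheta_i(0)=0$ reaches $|E_i|$ at a time $T_i$. We have $T_i=1$ for short segments and $2\le T_i\le C\ln i$ for long ones.

Let $t_k=\sum_{l<k}\gamma_l$. Split the indices $k\ge0$ into consecutive blocks $I_i=\{k_i,\dots,k_i^*\}$, where the *terminal* index $k_i^*$ is the first with $T_i':=t_{k_i^*}-t_{k_i}\ge T_i$. For $k\in I_i$, put

$$\theta_k=\vartheta_i\big((t_k-t_{k_i})T_i/T_i'\big),\qquad y_k=w_i+\theta_k\hat e_i,\qquad v_k=(y_{k+1}-y_k)/\gamma_k.$$

If $k$ is terminal, then $y_k=y_{k+1}=w_{i+1}$ and $v_k=0$. Otherwise $v_k=(1+O(\gamma_k))V_i(\theta_k)\hat e_i$, because $V_i$ is $1$-Lipschitz. Only $O(\ln i)$ of the first $i$ segments are long, so for $k\in I_i$,

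$$t_k\asymp i,\qquad\gamma_k\asymp i^{-\beta},\qquad k\asymp i^{1+\beta}.\tag{16}$$

**Oscillation.** For odd $i$, put $B_i=B(w_i,w_i)$ and

$$U_i=\kappa\delta_i\sqrt{\gamma_{k_i}}\,B_i^{-1}\nu_i,\qquad A_i=\frac{\langle B_iU_i,U_i\rangle}{\gamma_{k_i}}\in\big[\tfrac12\kappa^2\delta_i^2,\,2\kappa^2\delta_i^2\big].$$

Then $|U_i|\asymp\kappa\delta_ii^{-\beta/2}=o(\delta_i)$. Since $\delta_i=o(\sigma_i)$, property (T4) gives

$$E_{i-1}\cup E_i\cup E_{i+1}\subset w_i+\nu_i^\perp\qquad(i\text{ odd}).\tag{17}$$

For even $i$, put $U_i=0$ and $A_i=0$. For $k\in I_i$, let $\zeta_k=(-1)^k$ if $i$ is odd and $\zeta_k=0$ if $i$ is even. Define

$$z_k=\zeta_kU_i,\qquad x_k=y_k+z_k.$$

**Gradients.** We split $p_k=\nabla\phi(x_k)+\pi_k+\alpha_k$, where $\pi_k$ is defined as follows. If $k$ or $k+1$ belongs to an odd block $I_j$, put

$$\pi_k=B_j(z_k-z_{k+1})/\gamma_{k_j}.$$

This is a multiple of $\nu_j$ of norm at most $C\kappa\sigma_j\le C\kappa$. Otherwise put $\pi_k=0$.

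In the first case, $\|B(x_k,x_{k+1})-B_j\|\le C\epsilon\delta_j$, and $\gamma_k/\gamma_{k_j}=1+O(\delta_j^2)$ by (16). Hence $p_k-\pi_k=-B(x_k,x_{k+1})v_k+O(\epsilon\kappa\delta_j)$. In the second case this identity holds without the error term. Recall that $\nabla\phi(w_i)=0$ and $B(x,x)e_1=e_1$. Together with (T1) and (T2), this gives, for $k\in I_i$,

$$\alpha_k=\begin{cases}-|E_i|\hat e_i-\nabla\phi(y_k)+O(\epsilon\kappa\delta_i),&E_i\text{ short},\ k\ne k_i^*,\\[2pt]-(\delta_i-b(\theta_k))_+\,e_1+O(\gamma_kV_i(\theta_k)),&E_i\text{ long},\ k\ne k_i^*,\\[2pt]O(\epsilon\kappa\delta_i),&k=k_i^*.\end{cases}\tag{18}$$

**Values.** A *strand* is either an even block or the set of indices of one parity in an odd block. The points of a strand in $I_i$ lie on a line parallel to $E_i$. If $k\in I_i$ and $l$ lies in a different strand, then (18) and the distance bound in (T2) give

$$|\alpha_k|\le C(\delta_i+|y_l-y_k|).\tag{19}$$

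To each strand in $I_i$ we attach a slope function $\chi$ on $[0,|E_i|]$. If $E_i$ is long, put $\chi=-(\delta_i-b)_+$. If $E_i$ is short, let $\chi$ take the value $\langle\alpha_k,\hat e_i\rangle$ at $\theta_k$ for each nonterminal $k$ in the strand. Let it be affine between these nodes and constant beyond them. For $k$ in the strand, put

$$\psi_k=\int_0^{\theta_k}\chi,\qquad F_k=\phi(x_k)+\psi_k+A_i.$$

**Lemma 4.** *Suppose that $\epsilon\kappa$ is sufficiently small. On every strand in a sufficiently late block $I_i$, the function $\chi$ is $C_\kappa$-Lipschitz, and $|\psi_k|\le C\delta_i\min\{\theta_k,\delta_i\}$. If $k$ is terminal, then*

$$\psi_k\le-c\delta_i^2\qquad\text{and}\qquad\chi(\theta_k)\le\langle\alpha_k,\hat e_i\rangle.$$

*Proof of Lemma 4.* For a long segment, $\int_0^2\chi=-\delta_i^2$ and $\chi(2)=-\delta_i$. All claims then follow from the formula for $\chi$ and from (18).

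Let $E_i$ be short, and let $k,k'$ index neighboring nodes. Then $v_k=v_{k'}$, $z_k=z_{k'}$, $z_{k+1}=z_{k'+1}$, and $|\theta_k-\theta_{k'}|\asymp\gamma_k\delta_i$. Also $|\gamma_k^{-1}-\gamma_{k'}^{-1}|\le C/(k\gamma_k)$. By (15) and (16),

$$|p_k-p_{k'}|\le C_\kappa(\gamma_k\delta_i+\sigma_i/k)\le C_\kappa\gamma_k\delta_i.$$

By (17), $\langle\alpha_k,\hat e_i\rangle=\langle p_k-\nabla\phi(x_k),\hat e_i\rangle$. Hence $\chi$ is $C_\kappa$-Lipschitz.

The nodes are $o(\delta_i)$-dense in $[0,|E_i|]$, so (18) gives

$$\chi(\theta)=-|E_i|-\langle\nabla\phi(w_i+\theta\hat e_i),\hat e_i\rangle+O(\epsilon\kappa\delta_i).$$

In particular $|\chi|\le C\delta_i$, which bounds $\psi_k$. For terminal $k$ we obtain

$$\psi_k=-|E_i|^2-\big(\phi(w_{i+1})-\phi(w_i)\big)+O(\epsilon\kappa\delta_i^2),\qquad\chi(\theta_k)=-|E_i|+O(\epsilon\kappa\delta_i).$$

The last two claims follow from (T1) and (18). ∎

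We now verify that these values and gradients are compatible with weak convexity.

**Proposition 4.** *There are $\kappa$, $\epsilon$, $\bar k$ and $C_\kappa$ such that, for all $k,l\ge\bar k$,*

$$F_l\ge F_k+\langle p_k,x_l-x_k\rangle-C_\kappa|x_l-x_k|^2.\tag{20}$$

*Moreover, $\inf\{|x_l-x_k|:l\ge\bar k,\ l\ne k\}>0$ for each $k\ge\bar k$.*

*Proof of Proposition 4.* Let $k\in I_i$ and $l\in I_{i'}$ be distinct, and put $\ell=|x_l-x_k|$. Since $\nabla\phi$ is Lipschitz, it suffices to show that $S+N\ge-C_\kappa\ell^2$, where

$$S=\psi_l-\psi_k-\langle\alpha_k,x_l-x_k\rangle,\qquad N=A_{i'}-A_i-\langle\pi_k,x_l-x_k\rangle.$$

*Case 1: $k$ and $l$ lie in the same strand.* Here $\ell=|\theta_l-\theta_k|>0$, and $N=0$ by (17). We have

$$S=\int_{\theta_k}^{\theta_l}\big(\chi-\chi(\theta_k)\big)+\big(\chi(\theta_k)-\langle\alpha_k,\hat e_i\rangle\big)(\theta_l-\theta_k).$$

The integral is at least $-C_\kappa\ell^2$. If $k$ is terminal, the second term is nonnegative by Lemma 4. If $k$ is nonterminal and $E_i$ is short, it vanishes. If $k$ is nonterminal and $E_i$ is long, it is $O(\ell^2)$ by (18), since $\ell\ge c\gamma_kV_i(\theta_k)$.

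*Case 2: either $|i-i'|\ge2$, or $k$ is terminal and $i'=i-1$.* In the second situation $y_k\in E_{i+1}$, so (T3) applies in both. With $\iota=\min\{i,i'\}$, it gives $|y_l-y_k|\ge c\delta_\iota$. Also

$$|z_k|+|z_l|\le C\kappa\delta_\iota\iota^{-\beta/2}=o(\delta_\iota).$$

Thus $\ell\asymp|y_l-y_k|\ge c\delta_\iota$. By Lemma 4 and (19), $|S|+A_i+A_{i'}\le C_\kappa\ell^2$.

It remains to bound $\langle\pi_k,x_l-x_k\rangle$ when $\pi_k\ne0$. In that case $\pi_k$ is parallel to $\nu_j$ for an odd $j\in\{i,i+1\}$ with $y_k\in E_j$. If $y_l$ lies outside the ball about $w_j$ in (T4), then $\ell\ge c\sigma_j$, and so $|\pi_k|\le C_\kappa\ell$. If it lies inside, then $\pi_k\perp y_l-y_k$, and

$$|\langle\pi_k,x_l-x_k\rangle|\le C_\kappa\sigma_\iota\delta_\iota\iota^{-\beta/2}=C_\kappa\delta_\iota^2\le C_\kappa\ell^2.$$

*Case 3: all remaining pairs.* The strands are different and $|i-i'|\le1$. Let $j$ be the unique odd number in $\{i,i'\}$. Then $\zeta_k\ne\zeta_l$, and $z_k,z_{k+1},z_l$ are the multiples $\zeta_k,\zeta_{k+1},\zeta_l$ of $U_j$. By (17), $\ell>0$ and

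$$N=A_j\big[\zeta_l^2-\zeta_k^2-(\zeta_k-\zeta_{k+1})(\zeta_l-\zeta_k)\big]=A_j(\zeta_l-\zeta_k)(\zeta_l+\zeta_{k+1}).\tag{21}$$

If $k$ is nonterminal, then $\zeta_{k+1}=-\zeta_k$, so $N\ge A_j$. If $k$ is terminal and $i'=i$, then $\zeta_{k+1}=0$ and $\zeta_l=-\zeta_k$, so $N=2A_j$. In both situations, Lemma 4 and (19) give $S\ge-C_1(\delta_j^2+\ell^2)$, with $C_1$ independent of $\kappa$ and $\epsilon$. Choose $\kappa\ge1$ with $\kappa^2\ge2C_1$, and then choose $\epsilon$ small. This gives $S+N\ge-C_1\ell^2$.

Finally, let $k$ be terminal and $i'=i+1$. One of $\zeta_k,\zeta_{k+1}$ vanishes, so (21) gives $N\ge A_j(\zeta_l^2-|\zeta_l|)=0$. We have $\theta_l=|y_l-y_k|\le\ell+o(\delta_i)$. Hence Lemma 4 and (18) give

$$S\ge c\delta_i^2-C\delta_i\big(\ell+o(\delta_i)\big)\ge-C\ell^2.$$

This proves (20). For fixed $k$, we showed that $\ell>0$ in every case, and Case 2 gives $\ell\ge c\delta_i$ for all but finitely many $l$. The last assertion follows. ∎

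### 5.3 Nonconvergence result

We interpolate by a supremum of affine functions, as is standard in convex interpolation [23]. Because $\|X\|$ is constant on $\mathcal M$, the quadratic term in (20) can be absorbed into these affine functions.

**Theorem 2.** *Suppose that $a=1/2$ and $d\ge4$, or that $0<a<1/2$ and $d\ge3$. For every $\gamma_0>0$ and $m\ge1$, there are convex Lipschitz functions $f_1,\dots,f_m$ on $\mathbb R^{n\times r}$ and a point $X_0\in\mathcal M$ for which the method (4) has the following properties.*

*(a) Every $f_i$ is affine near every iterate, so the run is unique.*

*(b) The sequence $f(X_k)$ does not converge, and $(X_k)$ has an arc of nonstationary cluster points. In particular, $\limsup_k\Theta(X_k)>0$.*

*(c) For all large $T$, we have $\sum_{k\le T}\gamma_k\Theta^2(X_k)\ge c\ln T$.*

*Proof of Theorem 2.* Take the data from Proposition 4, with $\bar k$ so large that $|x_k|\le7$ for $k\ge\bar k$. Replace $x_0,\dots,x_{\bar k-1}$ by distinct points of norm $8$. For these indices, put $F_k=0$ and define $p_k$ by (15). All $F_k$ and $p_k$ are bounded, and the finitely many new points are isolated. So (20) holds for all $k,l\ge0$, with a larger constant.

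Put $X_k=\Phi(x_k)$ and $g_k=-\gamma_k^{-1}\mathrm{Retr}_{X_k}^{-1}(X_{k+1})\in T_{X_k}\mathcal M$. By (14) and (15), $D\Phi(x_k)^*g_k=\epsilon^2p_k$. Hence the $g_k$ are bounded, and

$$\langle g_k,X_l-X_k\rangle=\epsilon^2\langle p_k,x_l-x_k\rangle+O(|x_l-x_k|^2).$$

For a constant $R>0$, define

$$\mathcal L_k(X)=\epsilon^2F_k+\langle g_k+RX_k,X-X_k\rangle,\qquad F(X)=\sup_k\mathcal L_k(X).\tag{22}$$

The function $F$ is finite, convex and Lipschitz. On $\mathcal M$ we have $\langle X_k,X-X_k\rangle=-\frac12\|X-X_k\|^2$. Since $\Phi$ is bi-Lipschitz, (20) implies that for large $R$,

$$\mathcal L_k(X_l)\le\epsilon^2F_l-\|X_l-X_k\|^2\qquad\text{for all }k,l.$$

Each $X_l$ has positive distance from the other iterates, and the $\mathcal L_k$ are uniformly Lipschitz. Therefore $F=\mathcal L_l$ near $X_l$. As $X_l$ is orthogonal to $T_{X_l}\mathcal M$, we get $\partial_RF(X_l)=\{g_l\}$.

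Take $f_1=F$ and $f_2=\dots=f_m=0$. Then $(X_k)$ is the unique run of (4) from $X_0$, which proves (a).

On long blocks, $F_k-\phi(x_k)\to0$ and the spacing of the iterates tends to zero. By (T2), every point $Z_\theta=\Phi((2+\theta)e_1)$ with $0\le\theta\le2$ is therefore a cluster point, and

$$F(Z_\theta)=\epsilon^2\Big(\phi(2e_1)-\int_0^\theta b\Big).$$

Thus $f(X_k)$ does not converge. For $0<\theta<2$, the derivative of $\theta\mapsto f(Z_\theta)$ is nonzero. This is incompatible with (3) for $g=0$, so $Z_\theta$ is nonstationary. Lemma 1 completes the proof of (b).

By Lemma 1 and compactness, $\Theta\ge c$ on a neighborhood of $\{Z_\theta:1/2\le\theta\le3/2\}$. Since $V_i\le1$ on long segments, the stepsizes that each late long block spends in this neighborhood sum to at least $1/2$. By (T2) and (16), the $j$th long block ends before iteration $C\Lambda^{(1+\beta)j}$. This proves (c). ∎

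Theorems 1 and 2 establish every entry of the table in Section 1.2. For $a=1/2$, summing (8) gives $\sum_{k\le T}\gamma_k\Theta^2(X_k)=O(\ln T)$, so the order in Theorem 2(c) is the largest possible.

## 6 Extension

The thresholds depend neither on the polar retraction nor on the particular manifold.

**Corollary 1.** *Let $\mathcal M$ be a smooth compact submanifold of Euclidean space without boundary, of dimension $d\ge1$, equipped with any smooth retraction. Let $\lambda$ be sufficiently small. Then Theorem 1 holds unchanged. Theorem 2 holds with weakly convex, locally Lipschitz functions that are smooth near every iterate.*

*Proof of Corollary 1.* By compactness, the component of $Y-X$ normal to $T_X\mathcal M$ is $O(\|Y-X\|^2)$ for $X,Y\in\mathcal M$. So (3) holds with $\rho=\tau+CL$, as in [16, Corollary 1]. Apart from (3), the Stiefel structure was used only in (22). There, replace $R\langle X_k,X-X_k\rangle$ by $-\frac R2\|X-X_k\|^2$. The resulting supremum is finite and $R$-weakly convex, and the rest of the proof is the same. ∎

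## 7 Conclusion

For polynomial stepsizes, we determined exactly when the best-iterate guarantee of [16] for the deterministic methods can be complemented by stationarity of the last iterate. At the stepsize $k^{-1/2}$, this holds for all weakly convex objectives precisely when the Stiefel manifold has dimension at most three. The proofs explain the threshold: sustained ascent needs three dimensions for a Whitney curve, and at this stepsize it needs a fourth in which to oscillate.

Our counterexamples use a fractal objective and a specific initial point. They do not address random initialization or the semialgebraic applications in [16]. We also leave open whether Theorem 1(c) holds for the Riemannian stochastic subgradient method.
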